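\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\var}{Var}

\title{Doubling the data squares the error:\\ merging uncertainty sets via balanced vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a black box turns $m$ independent observations into a confidence set with miscoverage $\alpha$, and that $n>m$ observations are available. Majority vote over subsamples gives a set no wider than its inputs, but its guarantee is $2\alpha$, or about $\alpha^{n/(2m)}$ when $n/m$ is large. We remove the square root, at every finite sample size. Our \emph{balanced vote} is deterministic, is never wider than its inputs, and has miscoverage at most
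\[
\big(22\,\alpha\min\{m,\log(1/\alpha)\}\big)^{n/(m+1)} .
\]
No method can improve this, apart from the constant $22$ and a factor that does not depend on $n$. In particular, for $m\ge\log(1/\alpha)$, doubling the data squares the error of every confidence procedure up to a logarithmic factor, whereas majority vote may gain nothing. The same vote defines a median that raises the whole tail function of any estimator to a power close to $n/m$, for all thresholds and all distributions at once. A variant needs only $O(n)$ subsamples and covers multivariate estimators.
\end{abstract}

\section{Introduction}

A statistical procedure often comes with a coverage guarantee and little else that can be analyzed. This paper asks how much that guarantee can be strengthened by running the procedure on overlapping subsamples and merging the outputs.

Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, and let $c$ be a fixed target in a space $\Theta$. An agent holding the subsample $S\subseteq[n]=\{1,\dots,n\}$ reports a set $\setc_S\subseteq\Theta$ that is a function of $X_S=(X_i)_{i\in S}$ and satisfies
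\begin{equation}\label{eq:coverage}
\pr(c\notin\setc_S)\le\alpha .
\end{equation}
Different agents may use different procedures. The aggregator knows which indices each agent used, but sees only the sets.

\citet{gr} study the majority vote set $\setc^M$, made of the points that belong to more than half of the inputs. Its miscoverage is at most $2\alpha$ under any dependence, and for intervals it is no wider than the widest input. The second fact follows from a property that we take as our size requirement. Call a merged set \emph{narrow} if any two of its points lie together in some input set. In every metric, the diameter of a narrow set is at most the largest diameter of an input.

Suppose that the subsamples have size $m$. The classical way to reduce the error while staying narrow is to take a majority vote over $\lfloor n/m\rfloor$ disjoint blocks \citep{ny,jvv}. This has miscoverage at most
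\begin{equation}\label{eq:classical}
(4\alpha)^{\lfloor n/m\rfloor/2},
\end{equation}
and for iid data and a common procedure, the same bound holds for the vote over all subsamples \citep{hoeffding}. By comparison, a fixed-width interval for a Gaussian mean that has error $\alpha$ at sample size $m$ has error $\alpha^{n/m+o(1)}$ at sample size $n$, as $\alpha\to0$. So \eqref{eq:classical} wastes half of the data, and at $n=2m$ it gives no improvement over a single agent.

We show that this loss can be avoided without any assumption beyond \eqref{eq:coverage}. For every integer $1\le k\le n-m$ we construct a narrow set $\setc^B$, defined without reference to $\alpha$, such that
\begin{equation}\label{eq:main}
\pr(c\notin\setc^B)\le\Big(\frac{4(m+k)}{k}\,\alpha\Big)^{n/(m+k)} .
\end{equation}
The ratio $n/m$ need not be large or an integer. The exponent exceeds one even for $n=1.5m$ and $k=0.1m$, when no two subsamples are disjoint.

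Section~\ref{sec:vote} proves \eqref{eq:main}, gives a matching lower bound, and reduces the number of subsamples. Section~\ref{sec:derand} applies the results to point estimators and tests. Proofs not given in the text are in Appendix~\ref{sec:proofs}.

\section{Balanced vote: definition, optimality and extensions}\label{sec:vote}

Majority vote counts the agents that exclude a point. A few unusual observations can contaminate most subsamples, so this count can be large for reasons that are not very unlikely. We will exclude a point only when the dissent is spread evenly over the observations.

Voting over uncertainty sets was studied by \citet{cherubin}, \citet{solari} and \citet{gr}. \citet{minsker} showed that the median of all subsample means attains the optimal sub-Gaussian constant under moment and smoothness conditions. That analysis uses the form of the sample mean, while our inputs are arbitrary.

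Several of our ingredients have a history. The statistic we use is the capacity of a polynomial in the sense of \citet{gurvits}. It reweights observations as empirical likelihood does \citep{owen}, a method with known asymptotic large-deviation optimality for moment restrictions \citep{kitamura}. Lemma~\ref{lem:reweight} is a relative of the inequality of \citet{finner} in which the weights may depend on the data. Lemma~\ref{lem:two} can be viewed as a quantitative, fractional analogue of a theorem of \citet{afl}: every two-coloring of the $m$-subsets of $[n]$ has $\lfloor(n+1)/(m+1)\rfloor$ disjoint sets of one color. Our proof of that lemma combines geometric tilting, as in \citet{chernoff} and \citet{sgb}, with a known spectral bound \citep{ko,alov}.

\subsection{A fixed number of agents}

We start with an easier question that suggests the construction. Given $K$ agents with arbitrary nonempty subsamples $S_1,\dots,S_K$, which power of $\alpha$ can a narrow set attain? For $D\subseteq[K]$, let $\nu(D)$ be the fractional matching number: the largest value of $\sum_{l\in D}w_l$ over $w\ge0$ such that $\sum_{l\in D:\,i\in S_l}w_l\le1$ for all $i$. Put
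\[
\rho=\min_{D\subseteq[K]}\max\{\nu(D),\nu(D^c)\}.
\]

\begin{proposition}\label{prop:fixed}
The set $\{\theta:\nu(\{l:\theta\notin\setc_{S_l}\})<\rho\}$ is narrow and has miscoverage at most $2^K\alpha^\rho$. Conversely, there is a model satisfying \eqref{eq:coverage} in which every narrow set has worst-case miscoverage at least $\alpha^\rho/2$.
\end{proposition}

If one observation is shared by all agents then $\rho=1$, and if the subsamples are disjoint then $\rho=\lceil K/2\rceil$. In both cases majority vote attains the best power. For repeated subsampling, however, $K=\binom nm$ and the factor $2^K$ makes the upper bound useless. The main task is to remove all dependence on $K$.

\subsection{The balanced vote procedure}

From now on there is one agent for each $m$-subset of $[n]$. Fix $1\le k\le n-m$ and write
\[
t=m+k,\qquad \eta=\frac{k}{4t}.
\]
Let $T$ be a uniformly random $t$-subset of $[n]$ and $S$ a uniformly random $m$-subset of $T$. We write $\Ev_0$ for the average over $(S,T)$ with the data held fixed, and $y^T=\prod_{i\in T}y_i$. The \emph{capacity} of a function $f$ from $m$-subsets to $[0,1]$ is
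\begin{equation}\label{eq:cap}
\capa(f)=\inf\Big\{\Ev_0\big[f(S)\,y^T\big]:\ y\in(0,\infty)^n,\ \prod_{i=1}^ny_i=1\Big\}.
\end{equation}
Capacity is nondecreasing in $f$. For feasible $y$ we have $\Ev_0\log y^T=0$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Ev_0\,y^T\ge1 ,
\end{equation}
and $\capa(1)=1$. With $f_\theta(S)=\ind\{\theta\notin\setc_S\}$, the \emph{balanced vote} set is
\begin{equation}\label{eq:cb}
\setc^B=\{\theta\in\Theta:\ \capa(f_\theta)<\eta\}.
\end{equation}

At $y=(1,\dots,1)$, the objective in \eqref{eq:cap} is the fraction of agents that exclude $\theta$. The infimum discounts dissent that can be blamed on particular observations. For example, if every dissenting subsample meets a set of fewer than $n/t$ indices, then sending their weights to zero shows that $\capa(f_\theta)=0$.

\begin{theorem}\label{th:main}
The set $\setc^B$ is narrow for every realization of the data. Under \eqref{eq:coverage},
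\[
\pr(c\notin\setc^B)\le(\alpha/\eta)^{n/t}.
\]
\end{theorem}

The two claims rest on two lemmas. The first says that $(\capa(f_c)/\alpha)^{n/t}$ is an e-value. We state it in a form that we will use again.

\begin{lemma}\label{lem:reweight}
For each $T\subseteq[n]$, let $a_T\ge0$ be a bounded measurable function of $X_T$. Then, for every $\beta>0$,
\[
\Ev\bigg[\Big(\inf_{y\in(0,\infty)^n}\frac{\sum_Ta_T\,y^T}{\prod_iy_i^\beta}\Big)^{1/\beta}\bigg]\le\Big(\sum_T\Ev a_T\Big)^{1/\beta}.
\]
\end{lemma}

\begin{proof}
By adding $\delta$ to every $a_T$ and letting $\delta\downarrow0$ at the end, we may assume that the $a_T$ are bounded away from zero. Let $\F_i=\sigma(X_1,\dots,X_i)$. We define $\F_i$-measurable weights $y_i$ recursively by
\[
b_i=\sum_{T\ni i}\Ev[a_T\mid\F_i]\prod_{j\in T,\,j<i}y_j,\qquad y_i=\frac{\Ev[b_i\mid\F_{i-1}]}{b_i}.
\]
All these variables are bounded above and away from zero. Let
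\[
M_i=\sum_T\Ev[a_T\mid\F_i]\prod_{j\in T,\,j\le i}y_j .
\]
If $i\notin T$, independence gives $\Ev[a_T\mid\F_i]=\Ev[a_T\mid\F_{i-1}]$. Hence
\[
M_i-M_{i-1}=y_ib_i-\Ev[b_i\mid\F_{i-1}]=0,
\]
and $\sum_Ta_Ty^T=M_n=M_0=\sum_T\Ev a_T$ almost surely. The variable whose mean we must bound is therefore at most $M_0^{1/\beta}\prod_iy_i^{-1}$. Since $\Ev[y_i^{-1}\mid\F_{i-1}]=1$, the product has mean one.
\end{proof}

The second lemma says that, however the agents are divided into two camps, one camp has substantial capacity.

\begin{lemma}\label{lem:two}
Every $f$ with values in $[0,1]$ satisfies $\max\{\capa(f),\capa(1-f)\}\ge\eta$.
\end{lemma}

Its proof uses the following special case of results of \citet{ko} and \citet{alov}, which we reprove in the appendix.

\begin{lemma}\label{lem:var}
Let $z\in(0,\infty)^n$. Draw a $t$-subset $T$ with probability proportional to $z^T$, and then a uniformly random $m$-subset $S$ of $T$. For every real function $f$,
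\[
\var\big(\Ev[f(S)\mid T]\big)\le\frac mt\var f(S).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $V(T)$ be the average of $f$ over the $m$-subsets of $T$. Take any $y,\tilde y$ that are feasible in \eqref{eq:cap}, and put
\[
a=\Ev_0[V(T)\,y^T],\qquad b=\Ev_0[(1-V(T))\,\tilde y^T].
\]
We must show that $\max\{a,b\}\ge\eta$. For $u\in[0,1]$, the vector $z$ with $z_i=y_i^u\tilde y_i^{1-u}$ is feasible, so $\Ev_0z^T\ge1$ by \eqref{eq:jensen}. Let $\pi_u$ be the law in Lemma~\ref{lem:var} for this $z$. The function $v(u)=\Ev_{\pi_u}V$ is continuous.

If $v(1)\ge1/2$, then $a=v(1)\,\Ev_0y^T\ge1/2$. If $v(0)\le1/2$, then similarly $b\ge1/2$. Otherwise $v(u)=1/2$ for some $u\in(0,1)$. For this $u$, H\"older's inequality gives
\[
\max\{a,b\}\ge a^ub^{1-u}\ge\Ev_0\big[V^u(1-V)^{1-u}z^T\big]\ge\Ev_{\pi_u}[V(1-V)]=\frac14-\var_{\pi_u}V .
\]
A variable with values in $[0,1]$ has variance at most $1/4$, so Lemma~\ref{lem:var} gives $\var_{\pi_u}V\le m/(4t)$. The right side is thus at least $k/(4t)=\eta$.
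\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If no input contains both $\theta$ and $\theta'$, then $f_{\theta'}\ge1-f_\theta$. By Lemma~\ref{lem:two}, one of the two points is outside $\setc^B$. So $\setc^B$ is narrow.

For coverage, apply Lemma~\ref{lem:reweight} with $\beta=t/n$, with $a_T=\binom nt^{-1}\Ev_0[f_c(S)\mid T]$ when $|T|=t$, and with $a_T=0$ otherwise. Each $a_T$ is a function of $X_T$, and $\sum_T\Ev a_T\le\alpha$. The ratio in the lemma is unchanged when $y$ is multiplied by a scalar, so its infimum is $\capa(f_c)$. Thus $\Ev[\capa(f_c)^{n/t}]\le\alpha^{n/t}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{remark}[Unequal levels and randomized inputs]
The proof only needs the miscoverage to be at most $\alpha$ on average over $S$. If the inputs are randomized, one can use $f_\theta(S)=\pr(\theta\notin\setc_S\mid X_S)$. The output is then deterministic, the bound is unchanged, and any two points of $\setc^B$ lie together in some input with positive probability.
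\end{remark}

\subsection{Can any method do better?}

A small $k$ gives a good exponent in \eqref{eq:main} and a poor constant. The right compromise is essentially optimal, even against methods that see the data and know the model.

\begin{theorem}\label{th:opt}
Let $\alpha\le1/e$, $L=\log(1/\alpha)$ and $\Lambda=\min\{m,L\}$.
\begin{enumerate}
\item[(i)] If $k=\lceil m/L\rceil\le n-m$, then
\[
\pr(c\notin\setc^B)\le(22\,\alpha\Lambda)^{n/(m+1)}.
\]
\item[(ii)] There is an iid Bernoulli model with $c\in\{0,1\}$, and there are singletons $\setc_S$ satisfying \eqref{eq:coverage}, with the following property. For every $n\ge m$, any procedure that maps $X_1,\dots,X_n$ to a set with at most one point, possibly using randomization, has worst-case miscoverage at least
\[
\frac{\alpha^{1/m}}{2\Lambda}\Big(\frac{\alpha\Lambda}{4}\Big)^{n/(m+1)}.
\]
\item[(iii)] In the same model, majority vote over all subsamples has worst-case miscoverage at least $\alpha(1-\alpha)^2$ if $n\le2m$, and at least $\alpha^{\lceil B\log2\rceil}(1-\alpha)^B$ if $B=n/m$ is an integer.
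\end{enumerate}
\end{theorem}

A narrow merger of singletons has at most one point, so (ii) applies to all narrow sets. It shows that both the logarithmic factor and the denominator $m+1$ are necessary.

When $m\ge L$, the bound in (i) is at most $(60\,\alpha L)^{n/m}$, because $(22\alpha L)^{-1/(m+1)}\le e$. At $n=2m$, balanced vote therefore has error $O(\alpha^2\log^2(1/\alpha))$ uniformly in $m\ge L$, while majority vote can have error of order $\alpha$.

\subsection{Using few subsamples}

The rule \eqref{eq:cb} calls the black box $\binom nm$ times. At the price of a worse constant, a linear number of calls is enough. The same construction strengthens narrowness from two points to any fixed number.

\begin{theorem}\label{th:few}
For every $\varepsilon\in(0,1)$ and integer $r\ge2$, there are positive constants $\eta_0,m_0,A$ with the following property. Let $m\ge m_0$ and $\beta=(1+\varepsilon)^2m/n<1$. There is a list of at most $An$ subsamples of size $m$, and a rule that merges their sets into a set $\setc^F$, such that any $r$ points of $\setc^F$ lie together in some input and, under \eqref{eq:coverage},
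\[
\pr(c\notin\setc^F)\le(\alpha/\eta_0)^{1/\beta}.
\]
The list and the rule depend only on $(n,m,\varepsilon,r)$. Membership in $\setc^F$ is determined by the value of a convex program in $n$ variables.
\end{theorem}

The list is drawn at random once. Every draw gives the coverage bound, and the intersection property holds for all but an $e^{-n}$ fraction of draws.

\section{Derandomizing point estimators and tests}\label{sec:derand}

\citet{gr} derandomize a real-valued estimator by taking the median of its repetitions, which at most doubles each tail probability. When the randomness comes from subsampling, balanced vote raises each tail probability to a power.

\subsection{The balanced median}

Let $\hat\theta_S$ be real-valued estimators computed from the $m$-subsets. Their \emph{balanced median} $\hat\theta^B$ is the largest $x$ among the values $\hat\theta_S$ for which $\capa(\ind\{\hat\theta_S\ge x\})\ge\eta$. The smallest value qualifies because $\capa(1)=1$.

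\begin{theorem}\label{th:median}
For every law of independent observations, every $c\in\real$ and every $w>0$,
\[
\pr(|\hat\theta^B-c|\ge w)\le\Big(\frac{4(m+k)}{k}\,\pr(|\hat\theta_S-c|\ge w)\Big)^{n/(m+k)},
\]
where $S$ on the right is uniformly random and independent of the data. The same inequality holds for each tail separately.
\end{theorem}

The estimator involves neither $w$ nor a confidence level, and it commutes with strictly increasing transformations. Suppose, for example, that the input has tails at most $2\exp(-amw^2)$. Then $\hat\theta^B$ has tails at most $(2/\eta)^{n/t}\exp(-a'nw^2)$ with $a'=am/(m+k)$. The bound \eqref{eq:classical} for the ordinary median gives only $a'=a/2$.

\subsection{Multivariate estimators}

Theorem~\ref{th:few} and Helly's theorem give the corresponding result in $\real^d$. It holds for all convex error regions at once, and the regions are not enlarged.

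\begin{corollary}\label{cor:helly}
Let the $\hat\theta_S$ take values in $\real^d$, and consider the setting of Theorem~\ref{th:few} with $r=d+1$. There is an estimator $\hat\theta^F$, computed from the listed subsamples, such that for every law of independent observations and every convex Borel set $G$,
\[
\pr(\hat\theta^F\notin G)\le\Big(\eta_0^{-1}\max_S\pr(\hat\theta_S\notin G)\Big)^{1/\beta}.
\]
\end{corollary}

\subsection{Hypothesis tests}

A test is an estimator with values in $\{0,1\}$, and so is its balanced median. By Theorem~\ref{th:median}, its error probability at each distribution is at most $(p/\eta)^{n/t}$, where $p$ is the error of the original test at that distribution. No structure is required of the null or the alternative.

This is informative even for simple hypotheses $P$ and $Q$. Let $N(\alpha)$ be the least number of iid observations for which some test has both errors at most $\alpha$. The bounds on sample complexity of \citet{pjl} and \citet{kpj}, which also treat unequal errors, are uniform in $(P,Q)$ and tight up to a constant factor. For equal errors we obtain the leading constant.

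\begin{corollary}\label{cor:test}
Let $C=-\log\inf_{0<u<1}\int dP^u\,dQ^{1-u}\in(0,\infty)$ be the Chernoff information. For $\alpha\le1/e$ and $L=\log(1/\alpha)$,
\[
\frac{L-\log(22L)}{C}-1\le N(\alpha)\le\Big\lceil\frac LC\Big\rceil .
\]
\end{corollary}

\section{Summary}

When the dependence among confidence sets comes from known overlaps of independent data, merging can recover almost the full value of the sample. At a fixed width, error $\alpha$ on $m$ observations becomes error $(O(\alpha\Lambda))^{n/(m+1)}$ on $n$ observations, and this order cannot be improved.

The results have limits. We have not found the best constant in Theorem~\ref{th:opt}, and the gain is a small-$\alpha$ effect: for large $m$ and $n/m$, the bound \eqref{eq:main} improves on \eqref{eq:classical} for $\alpha\le0.003$, but not at $\alpha=0.05$. The target must be fixed and each set must depend on its own subsample only, so conformal prediction and cross-fitting are not covered. Finally, narrowness controls diameter, which in general is different from volume.

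\appendix
\section{Remaining proofs}\label{sec:proofs}

Both lower bounds use the following standard fact. If a procedure outputs at most one of the points $0$ and $1$, then its miscoverage probabilities under $P_0$ and $P_1$ add up to at least $\sum_x\min\{P_0(x),P_1(x)\}$.

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $D_\theta=\{l:\theta\notin\setc_{S_l}\}$. If no input contains both $\theta$ and $\theta'$, then $D_{\theta'}\supseteq D_\theta^c$, so $\max\{\nu(D_\theta),\nu(D_{\theta'})\}\ge\rho$. This proves narrowness.

The inequality of \citet{finner} states that $\Ev\prod_lg_l^{w_l}\le\prod_l(\Ev g_l)^{w_l}$ when each $g_l\ge0$ is a function of $X_{S_l}$ and $w$ is a fractional matching. So all agents in $D$ miss $c$ with probability at most $\alpha^{\nu(D)}$. A union bound over the sets $D$ with $\nu(D)\ge\rho$ gives $2^K\alpha^\rho$.

For the converse, let $D$ attain $\rho$, and put $D_1=D$ and $D_0=D^c$. By linear programming duality, for each $c\in\{0,1\}$ there is $u^{(c)}\in[0,\infty)^n$ with $\sum_iu_i^{(c)}\le\rho$ and $\sum_{i\in S_l}u_i^{(c)}\ge1$ for all $l\in D_c$. Under $P_c$, let $X_i=*$ with probability $\alpha^{u_i^{(c)}}$, and $X_i=c$ otherwise. An agent who sees a symbol other than $*$ reports that symbol. Otherwise, agents in $D_1$ report $\{0\}$ and agents in $D_0$ report $\{1\}$. Then \eqref{eq:coverage} holds, and the outcome $(*,\dots,*)$ has probability at least $\alpha^\rho$ under both laws.
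\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We first prove a negative correlation inequality. Draw an $h$-subset of a finite set, with $h\ge2$ and probability proportional to the product of its weights $z_i$. List it in uniformly random order as $J_1,\dots,J_h$. For a real function $g$, put
\[
\psi(x)=\Ev\prod_{l=1}^h(1+xg(J_l))=\frac{e_h\big((z_i(1+xg(i)))_i\big)}{e_h(z)},
\]
where $e_h$ is the elementary symmetric polynomial of degree $h$. The function $e_h^{1/h}$ is concave on the positive orthant \citep{ml}. Hence $\psi^{1/h}$ is concave near zero, which gives $\psi''(0)\le(1-1/h)\psi'(0)^2$. Since $\psi'(0)=h\,\Ev g(J_1)$ and $\psi''(0)=h(h-1)\Ev[g(J_1)g(J_2)]$, we obtain
\begin{equation}\label{eq:neg}
\Ev[g(J_1)g(J_2)]\le(\Ev g(J_1))^2 .
\end{equation}

Now list $T$ in uniformly random order as $I_1,\dots,I_t$, and put $T_j=\{I_1,\dots,I_j\}$. The sequence $T_t,\dots,T_0$ is a Markov chain, and $(T_m,T_t)$ has the law of $(S,T)$. Let $\lambda_j$ be the squared $L^2$ norm of the map $F(T_j)\mapsto\Ev[F(T_j)\mid T_{j+1}]$ on functions with mean zero. Its adjoint is conditional expectation in the other direction, and has the same norm.

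We claim that $\lambda_j\le j/(j+1)$. This is clear for $j=0$. Let $1\le j\le t-1$ and $\Ev F(T_j)=0$. The conditional expectation of $F(T_j)$ given $T_{j+1}$ is the average of $F$ over the $j$-subsets of $T_{j+1}$. By exchangeability, its second moment is
\[
\frac1{j+1}\Ev F(T_j)^2+\frac j{j+1}\Ev\big[F(T_{j-1}\cup\{I_j\})\,F(T_{j-1}\cup\{I_{j+1}\})\big].
\]
Given $T_{j-1}$, the list $I_j,\dots,I_t$ has the form required for \eqref{eq:neg}, on the ground set $[n]\setminus T_{j-1}$. The last expectation is therefore at most
\[
\Ev\big(\Ev[F(T_j)\mid T_{j-1}]\big)^2\le\lambda_{j-1}\Ev F(T_j)^2 .
\]
So $\lambda_j\le(1+j\lambda_{j-1})/(j+1)$, and the claim follows by induction. By the Markov property, the variance contracts from $T_m$ to $T_t$ by a factor of at most $\prod_{j=m}^{t-1}j/(j+1)=m/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Write $R=n/(m+1)$, and note that $\Lambda\ge1$.

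(i) We have $(m+k)/k\le1+\Lambda\le2\Lambda$. With $x=8\alpha\Lambda$, Theorem~\ref{th:main} bounds the miscoverage by
\[
x^{n/(m+k)}=\big(x\cdot x^{-(k-1)/(m+k)}\big)^R .
\]
Since $x\ge\alpha$ and $k-1<m/L$, we have $x^{-(k-1)/(m+k)}\le\alpha^{-1/L}=e$. Finally, $8e<22$.

(ii) Under $P_c$ let the observations be Bernoulli with parameter $p_c$, where $p_0=\alpha/m$ and $p_1=1-\alpha^{1/m}$. The sets $\setc_S=\{\max_{i\in S}X_i\}$ satisfy \eqref{eq:coverage}. Let $Z=\sum_iX_i$. For integers $0\le j\le n/m$ we have $\binom nj\ge m^j$. Also $(1-p_0)^m\ge1-\alpha$ and $mp_1=m(1-e^{-L/m})\ge(1-1/e)\Lambda$. It follows that
\begin{equation}\label{eq:binom}
P_0(Z=j)\ge\alpha^j(1-\alpha)^{n/m},\qquad P_1(Z=j)\ge\big((1-1/e)\Lambda\big)^j\alpha^{(n-j)/m}.
\end{equation}
Take $j=\lfloor R(1-(\log\Lambda)/L)\rfloor$, which lies in $[0,R]$, and put $\Delta=R-j$. Then
\[
R(\log\Lambda)/L\le\Delta<R(\log\Lambda)/L+1,\qquad (n-j)/m=R+\Delta/m .
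\]
Using $\alpha^j=\alpha^Re^{\Delta L}\ge(\alpha\Lambda)^R$ and $n/m\le2R$, we get
\[
P_0(Z=j)\ge(\alpha\Lambda)^R(1-1/e)^{2R}\ge(\alpha\Lambda/4)^R .
\]
For the other law,
\begin{align*}
P_1(Z=j)&\ge(1-1/e)^R(\alpha\Lambda)^R\big(\alpha^{1/m}/\Lambda\big)^\Delta\\
&\ge\frac{\alpha^{1/m}}\Lambda\,(\alpha\Lambda)^R\Big[(1-1/e)\exp\Big(-\frac{\log\Lambda}m-\frac{\log^2\Lambda}L\Big)\Big]^R .
\end{align*}
Since $m,L\ge\Lambda\ge1$, the two fractions in the exponential are at most $1/e$ and $4/e^2$. The bracket is thus at least $0.254>1/4$. The two miscoverage probabilities add up to at least $\min\{P_0(Z=j),P_1(Z=j)\}$, which proves (ii).

(iii) If $Z=j$, the fraction of subsamples that report $\{0\}$ is $\binom{n-j}m/\binom nm\le(1-m/n)^j$. This is at most $1/2$ for $j=1$ when $n\le2m$, and for $j=\lceil B\log2\rceil\le B$ when $B=n/m$ is an integer. In both cases $0\notin\setc^M$, and the first bound in \eqref{eq:binom} applies.
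\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Put $q=(1+\varepsilon)m/n$, so that $\beta=(1+\varepsilon)q$. Define
\[
p=(\varepsilon/3)^r,\qquad \tau=\frac4\varepsilon\log\frac{4r}p,\qquad \eta_0=\frac{pe^{-\tau}}{4r},\qquad m_0=\frac8{\varepsilon^2p}.
\]
Let $\varphi(x)=e^x-1-x$. For $\ell\in\real^n$ and $U\subseteq[n]$, let
\[
W_\ell(U)=\exp\Big(\sum_{i=1}^n\big[(\ind\{i\in U\}-q)\ell_i+\varepsilon q\varphi(\ell_i)\big]\Big).
\]
Consider a list $U_1,\dots,U_K$ of subsets of $[n]$. Call $l$ \emph{active} if $|U_l|\ge m$, and in that case fix an $m$-subset $S_l\subseteq U_l$. For a set $D$ of active indices, define
\[
\Gamma(D)=\inf_{\ell\in\real^n}\frac1K\sum_{l\in D}W_\ell(U_l).
\]
The objective is convex in $\ell$. Let $\setc^F$ consist of the $\theta$ with $\Gamma(\{l\text{ active}:\theta\notin\setc_{S_l}\})<\eta_0$.

\emph{Coverage.} Let $\kappa=(\beta-q)/(1-q)\in(0,1)$. Form $T_l$ by adding each index outside $U_l$ to $U_l$, independently with probability $\kappa$. For $y\in(0,\infty)^n$, define $\ell$ by $e^{\ell_i}=y_i/(1-\kappa+\kappa y_i)$. Then
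\[
\frac{e^{\ell_i}}{y_i}=1-\frac\kappa{1-\kappa}(e^{\ell_i}-1),\qquad\frac\kappa{1-\kappa}=\frac{\varepsilon q}{1-\beta}.
\]
Taking logarithms and using $\log(1-x)\le-x$, we find that
\[
(1-\beta)\log y_i\ge(1-q)\ell_i+\varepsilon q\varphi(\ell_i).
\]
Consequently,
\[
\frac{\sum_T\pr(T_l=T)\,y^T}{\prod_iy_i^\beta}=\prod_iy_i^{1-\beta}\prod_{i\notin U_l}e^{-\ell_i}\ge W_\ell(U_l).
\]
Let $D$ be the set of active $l$ with $c\notin\setc_{S_l}$, and put $a_T=K^{-1}\sum_{l\in D}\pr(T_l=T)$. This is a function of $X_T$, because $S_l\subseteq T_l$, and $\sum_T\Ev a_T\le\alpha$. Lemma~\ref{lem:reweight} gives $\Ev\,\Gamma(D)^{1/\beta}\le\alpha^{1/\beta}$. Markov's inequality gives the coverage bound for every list.

\emph{One random subset.} Let $U$ contain each index independently with probability $q$. We claim that for all $\ell^1,\dots,\ell^r\in\real^n$,
\begin{equation}\label{eq:event}
\pr\big(|U|\ge m\text{ and }W_{\ell^j}(U)\ge e^{-\tau}\text{ for all }j\big)\ge p/2 .
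\end{equation}
Write $\log W_{\ell^j}(U)=Y_j+Y_j'$, where $Y_j$ collects the terms with $\ell_i^j<-2$. For $x<-2$ we have $\varphi(x)\ge|x|/2$. So $Y_j\ge(1+\varepsilon/2)\Ev H_j-H_j$, where $H_j$ is the sum of $|\ell_i^j|$ over those $i\in U$ with $\ell_i^j<-2$. By Markov's inequality, $\pr(Y_j\ge0)\ge\varepsilon/(2+\varepsilon)\ge\varepsilon/3$. The events $\{Y_j\ge0\}$ are decreasing in $U$, and decreasing events are positively correlated under a product measure \citep{harris}. Hence they all hold with probability at least $p$.

For $x\ge-2$ we have $\varphi(x)\ge x^2/4$, and for $x\le1$ we have $\varphi(x)\le x^2$. With $\lambda=\varepsilon/4$, it follows that $\varphi(-\lambda x)\le\lambda^2x^2\le\lambda\varepsilon\varphi(x)$ for $x\ge-2$. Therefore
\[
\Ev e^{-\lambda Y_j'}\le\exp\Big(q\sum_{i:\,\ell_i^j\ge-2}\big[\varphi(-\lambda\ell_i^j)-\lambda\varepsilon\varphi(\ell_i^j)\big]\Big)\le1,
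\]
and $\pr(Y_j'<-\tau)\le e^{-\lambda\tau}=p/(4r)$. Finally, Chebyshev's inequality gives $\pr(|U|<m)\le2/(\varepsilon^2m)\le p/4$. A union bound proves \eqref{eq:event}.

\emph{Choice of the list.} Identify $U$ with its indicator vector. The event in \eqref{eq:event} is an intersection of $r+1$ half-spaces in $\real^n$, and such intersections have VC dimension $O(nr\log r)$ \citep{behw}. Draw $U_1,\dots,U_K$ independently from the law of $U$. By the uniform convergence theorem of \citet{vc}, there is an integer $A=A(\varepsilon,r)$ such that for $K=An$, with probability at least $1-e^{-n}$, all these events have empirical frequency within $p/4$ of their probability. Fix such a list.

Suppose that $D_1,\dots,D_r$ together contain all active indices. For any $\ell^1,\dots,\ell^r$,
\[
\sum_{j=1}^r\frac1K\sum_{l\in D_j}W_{\ell^j}(U_l)\ge\frac1K\sum_{l\text{ active}}\min_jW_{\ell^j}(U_l)\ge\frac p4e^{-\tau}=r\eta_0 .
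\]
Taking infima shows that $\max_j\Gamma(D_j)\ge\eta_0$. Equivalently,
\begin{equation}\label{eq:rwise}
\max_{j\le r}\Gamma(D_j)<\eta_0\quad\Longrightarrow\quad\text{some active index lies outside }D_1\cup\dots\cup D_r .
\end{equation}
Thus any $r$ points of $\setc^F$ lie in a common input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:median}]
Fix $x\in\real$. If $\hat\theta^B\ge x$, monotonicity gives $\capa(\ind\{\hat\theta_S\ge x\})\ge\eta$. If $\hat\theta^B\le x$, then $\capa(\ind\{\hat\theta_S>x\})<\eta$. Indeed, this indicator is either zero or equal to $\ind\{\hat\theta_S\ge x'\}$ for an attained value $x'>\hat\theta^B$. Lemma~\ref{lem:two} then gives $\capa(\ind\{\hat\theta_S\le x\})\ge\eta$.

Applying Lemma~\ref{lem:reweight} as in the proof of Theorem~\ref{th:main}, we get
\[
\pr(\hat\theta^B\ge x)\le\big(\pr(\hat\theta_S\ge x)/\eta\big)^{n/t},\qquad\pr(\hat\theta^B\le x)\le\big(\pr(\hat\theta_S\le x)/\eta\big)^{n/t}.
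\]
Use the first bound at $c+w$ and the second at $c-w$, and add them using $a^{n/t}+b^{n/t}\le(a+b)^{n/t}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:helly}]
For each set $D$ of active indices with $\Gamma(D)<\eta_0$, take the convex hull of the $\hat\theta_{S_l}$ with $l$ active and $l\notin D$. By \eqref{eq:rwise}, any $d+1$ of these finitely many polytopes intersect. By Helly's theorem they have a common point. Let $\hat\theta^F$ be the common point nearest to the origin.

Given $G$, let $D$ be the set of active $l$ with $\hat\theta_{S_l}\notin G$. If $\Gamma(D)<\eta_0$, then $\hat\theta^F\in G$ by convexity. The probability that $\Gamma(D)\ge\eta_0$ is bounded as in the coverage part of the proof of Theorem~\ref{th:few}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The two errors of the likelihood ratio test on $m$ observations add up to $\int\min\{dP^{\otimes m},dQ^{\otimes m}\}\le e^{-mC}$. This gives the upper bound.

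For the lower bound, take a test with both errors at most $\alpha$ on $m=N(\alpha)$ observations. If it is randomized, append an independent uniform seed to each observation, which leaves $C$ unchanged. By Theorem~\ref{th:median} and the computation in Theorem~\ref{th:opt}(i), for all large $n$ there is a test with both errors at most $(22\alpha L)^{n/(m+1)}$. By the theorem of \citet{chernoff}, the smallest possible sum of the two errors is $e^{-nC+o(n)}$. Hence $L-\log(22L)\le(m+1)C$.
\end{proof}

\end{document}
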